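# Chasing Ghosts with Bounded Mean Oscillation: The Minimax Regret of Hidden Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hidden bandit problem of Feige, Koren and Tennenholtz, a player competes with a reference arm but is never told whether it is playing that arm. A switch away from the decoy reaches the reference with probability $p$. The known bounds place the $T$-round regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. We prove that it is $\Theta\big(T\sqrt{\log(1/p)}/\log T\big)$ for every $p\le 1/2$ with $\log(1/p)\le c\log T/(\log\log T)^2$. The upper bound allows unbounded reference rewards of Bounded Mean Oscillation (BMO), and it also applies to competing with stateful policies.

## 1. Introduction

Bandit algorithms are usually compared with a benchmark that the learner can imitate at will. This is not possible when the benchmark is a policy whose internal state is driven by the rewards it receives. After deviating once, the learner no longer knows that state. It can guess the state and follow the policy from there, but it cannot check the guess.

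Feige, Koren and Tennenholtz (2017) isolated this difficulty in the *hidden bandit* problem. One arm, the reference, has rewards fixed in advance. The other, the decoy, is controlled by an adaptive adversary. The player can only stay or switch, and sees only its own rewards. They showed that sublinear regret is possible, but that only a power of $\log T$ can be saved. Their bounds leave that power between $1/4$ and $3/2$. We show that it is $1$, and we also determine the dependence on $p$.

The main obstacle is that the reference has no continuity in time. A change in reward after a switch may come from the change of arm or from the reference itself. Comparing one window before the switch with one window after it is accurate only to order $(\log T)^{-1/2}$.

Our approach resembles an idea of Wang and Rudin (2020). A bandit algorithm does not need pointwise regularity if it works with averages over cells and the mean oscillation is bounded at every scale. We move their BMO condition from the arm space to the time axis to allow unbounded references. Summing the before-and-after comparisons over all scales amplifies a persistent change of arm by the number of scales. The contribution of the reference to this sum is its Hilbert transform. This can be as large as $\log T$ at some times, but it has bounded mean oscillation and is small at a randomly sampled time.

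We turn this comparison into a test, and hide the duration of each test from the adversary. If many tests pass, the player earns more. If many fail, it becomes better at finding the reference. For the lower bound, we construct an adversary against which the observed rewards have the same law whatever the player does.

## 2. Related Works

With stateless benchmarks, adversarial bandits have regret of order $\sqrt T$ (Auer et al., 2002). The closest work to ours is Feige et al. (2017). Their upper bound is $T/\log^{1/4}T$, up to a factor $\log\log T$ and a factor polynomial in $1/p$. Their lower bound is $\Omega(T/\log^{3/2}T)$ at $p=1/2$, and builds on the multi-scale random walk of Dekel et al. (2014). They also gave the reduction from stateful policies that we use in Corollary 1. We know of no later improvement of either bound.

Their algorithm finds a single scale at which a bounded sequence nearly repeats. A similar principle underlies selective prediction, where the optimal squared error is of order $1/\log T$ (Drucker, 2013; Qiao and Valiant, 2019). Our test uses many scales at once.

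Wang and Rudin (2020) introduced BMO rewards and the John–Nirenberg inequality to stochastic bandits. They do not consider hidden or adversarial arms. To allow unbounded references, we need only the second-moment consequence of that inequality, but we need it on every time interval.

Several other ingredients are classical. The Hilbert kernel witnesses the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). Our baseline uses inverse-probability weights (Horvitz and Thompson, 1952). The process in our lower bound is the Gaussian version of the binary-tree noise used in private counting (Dwork et al., 2010; Chan et al., 2011).

## 3. Preliminaries

The letters $c,C$ denote positive absolute constants, which may change between occurrences. We identify $r\in\mathbb R^T$ with the step function $y\mapsto r_{\lceil y\rceil}$ on $(0,T]$. The average of $f$ over an interval $I$ is written $\langle f\rangle_I$.

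**Definition 1.** The BMO norm of $r$ is $\|r\|_{BMO}=\sup_I\langle|r-\langle r\rangle_I|\rangle_I$, over all intervals $I\subset(0,T]$.

**Theorem 1** (John and Nirenberg, 1961). *If $\|r\|_{BMO}\le1$, then for every interval $I$ and $z>0$,*
$$|\{y\in I:|r(y)-\langle r\rangle_I|>z\}|\le C|I|e^{-cz}.$$
*In particular, $\langle(r-\langle r\rangle_I)^2\rangle_I\le C$.*

We also need the oscillation inequality for the Hilbert transform. Given $0<L_0<\dots<L_n$, put
$$\mathrm{Osc}_if(y)=\sup_{L_i\le b<b'\le L_{i+1}}\left|\int_b^{b'}\frac{f(y+z)-f(y-z)}{z}\,dz\right|.$$

**Theorem 2** (Campbell, Jones, Reinhold and Wierdl, 2000). *For $f\in L^2(\mathbb R)$, we have $\sum_{i<n}\|\mathrm{Osc}_if\|_2^2\le C\|f\|_2^2$, with $C$ independent of $n$ and of the $L_i$.*

## 4. Problem Setting: Hidden Bandits

**Definition 2** (Hidden bandit). The adversary fixes $r_1,\dots,r_T\in[0,1]$ before play. A hidden bit $Z_t$ indicates whether the player is on the reference in round $t$, and $\mathbb P(Z_1=1)=p/(1+p)$. Between rounds, the player stays or switches.

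- Staying preserves the bit.
- Switching sends $1$ to $0$, and sends $0$ to $1$ with probability $p$.

The player receives and observes $x_t$. If $Z_t=1$, then $x_t=r_t$. Otherwise the adversary chooses $x_t\in[0,1]$, knowing the past actions, bits and rewards, but not the player's private coins. Both sides may randomize. The regret is $\mathbb E\sum_t(r_t-x_t)$, and $R^*(T,p)$ is its minimax value.

**Theorem 3.** *Let $T\ge16$, $p\le1/2$ and $\log(1/p)\le c\log T/(\log\log T)^2$. Then, with absolute implied constants,*
$$R^*(T,p)=\Theta\left(\frac{T\sqrt{\log(1/p)}}{\log T}\right).$$

We prove the upper bound in a more general game.

**Definition 3** (Restart game). Before each round, the player stays or restarts. After a restart, $Z_t=1$ with conditional probability at least $q$, whatever the past. Staying preserves the value $1$. The sequence $r\in\mathbb R^T$ is fixed in advance, and $x_t=r_t$ whenever $Z_t=1$. Everything else is decided by the environment, which does not see the player's private coins.

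In a hidden bandit, switching with probability $1/2$ implements a restart with $q=p/2$.

**Assumption 1.** $\|r\|_{BMO}\le1$, and $|x_t-r_t|\le1$ in every round.

Rewards in $[0,1]$ satisfy this assumption. It lets the player center the reference on any interval, even when the reference is unbounded.

**Lemma 1.** *Let $I$ be an interval of rounds, let $I^-$ be the preceding interval of equal length, and put $z_I=\langle x\rangle_{I^-}$. Under Assumption 1, $\langle(r-z_I)^2\rangle_I\le C$.*

*Proof.* Let $J=I^-\cup I$. Then $|\langle r\rangle_{I^-}-\langle r\rangle_J|\le2$, so $|z_I-\langle r\rangle_J|\le3$. Apply Theorem 1 on $J$. ∎

## 5. Solve Hidden Bandits via Probing

An **$(L,\varepsilon)$-strategy** plays an interval $I$ of $L$ rounds and begins with a restart. It must satisfy $\mathbb E\langle r-x\rangle_I\le\varepsilon$ conditionally on any history of at least $L$ rounds, in every environment obeying Assumption 1. A single restart is a $(1,1)$-strategy.

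We improve an $(L,\varepsilon)$-strategy, with $\varepsilon\le1$, through a **stage** consisting of $n$ levels.

**Parameters.** Fix a small absolute constant $\kappa\le1/100$. In the analysis of a stage, $C$ does not depend on $\kappa$, while $C_\kappa$ may. Set
$$\lambda=\log\frac1{\kappa q},\qquad \alpha=\frac\kappa\lambda,\qquad B=\alpha\varepsilon,\qquad n=\lceil1/\alpha\rceil,\qquad w_v=\frac1{v+n}.$$
Let $M$ be the least integer such that
$$\rho:=\sum_{v=1}^Mw_v\ \ge\ \max\Big\{1,\frac1{\varepsilon\sqrt{\kappa\lambda}}\Big\}.$$
Finally, set
$$K=\sqrt\kappa\,\rho\varepsilon,\qquad a=\frac\alpha\rho,\qquad \beta=aw_M,\qquad N=\Big\lceil\frac{M+1/\beta}{\kappa}\Big\rceil,$$
$$L_i=LN^i,\qquad \varepsilon_i=(1+\kappa)\varepsilon-\frac{iB}4\qquad(0\le i\le n).$$
These choices give
$$B\lambda=\kappa\varepsilon,\qquad aK=\sqrt\kappa B,\qquad K^2\ge\frac1\lambda,\qquad w_1\le\alpha\le K,\qquad \varepsilon_i\ge\frac\varepsilon2.\tag{1}$$

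The stage plays an interval $I$ of $L_n$ rounds. It first computes $z_I$ as in Lemma 1. We condition on the history before $I$ and subtract $z_I$ from both $r$ and $x$ in all formulas below.

**Routines and marks.** The level-$i$ routine plays $L_i$ rounds with fresh coins and begins with a restart. It has a **mark** $\tau$, a stopping time for its coins and observations. The mark names a round in which the routine hopes to be on the reference. It does not affect the routine's own play. Level $0$ is the given strategy, with its first round marked.

**Schedule.** The level-$(i+1)$ routine divides its interval into $N$ **units** of length $L_i$. Write $\bar r_m,\bar x_m$ for the averages over unit $m$.

Call $s$ *admissible* if $M<s\le N-M$. For each admissible $s$ and each $1\le\ell\le M$, the routine privately selects the **window** $\{s,\dots,s+\ell\}$ with probability $\theta_\ell$. The selections are independent, and the probabilities are defined by
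$$\prod_{\ell=v}^M(1-\theta_\ell)=1-aw_v\qquad(1\le v\le M).$$
Let $\ell_s$ be the largest $\ell$ selected at $s$, or $0$ if there is none. Then
$$\mathbb P(\ell_s\ge v)=aw_v,\qquad \mathbb P(\ell_s=M)=\beta.$$
The expected number of selected windows containing any given unit is at most
$$\sum_\ell(\ell+1)\theta_\ell\le2\sum_v\sum_{\ell\ge v}\theta_\ell\le4a\rho=4\alpha.\tag{2}$$

Unit $m$ is **free**, written $F_m=1$, if no selected window contains it. Unit $s$ is **open**, written $O_s=1$, if no selected window starting before $s$ contains it. By (2),
$$\phi_{s,v}:=\mathbb P(F_{s-v}=1\mid O_s=1)\ge1-4\alpha\ge\tfrac12.$$

**Test.** At an open admissible unit $s$, the routine compares future rewards with rewards from past free units:
$$b_{s,v}=\frac{F_{s-v}}{\phi_{s,v}}(\bar x_{s-v}+\varepsilon_i),\qquad D_s(u)=\sum_{v=1}^uw_v(b_{s,v}-\bar x_{s+v}).$$

> **Algorithm 1: the level-$(i+1)$ routine**
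>
> 1. Draw the schedule, and process the units in order.
> 2. If $s$ is open and $\ell_s\ge1$, *launch a probe*:
>    - In unit $s$, run the level-$i$ routine until its mark, and then stay.
>    - Keep staying in units $s+1,s+2,\dots$. Stop after the first unit $s+u$ with $D_s(u)>K$ or $u=\ell_s$.
>    - The probe *passes* if $\ell_s=M$ and $D_s(u)\le K$ for all $u\le M$.
> 3. In every unit not used in step 2, run the level-$i$ routine in full.
>
> **Mark.** With probability $\kappa$, mark the first round. Otherwise, draw in advance a uniform unit $t$ and a fair coin. Let $s(t)$ be the largest $s<t-M$ with $\ell_s=M$, if one exists.
>
> - If the coin is heads and a probe launched at $s(t)$ passes, mark the last round of that probe.
> - Otherwise, use the level-$i$ mark in unit $t$ if $t$ is free, and the last round of unit $t$ if it is not.

The first unit is always free, so the routine begins with a restart. Its mark is a stopping time because $s(t)+M<t$. The stage runs the level-$n$ routine on $I$.

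### 5.1 Regret Analysis of Probing

**Theorem 4.** *Consider a restart game satisfying Assumption 1, with $T\ge16$, $q\le1/2$ and $\log(1/q)\le c\log T/(\log\log T)^2$. There is a strategy with regret at most $CT\sqrt{\log(1/q)}/\log T$.*

The theorem follows by iterating the next lemma.

**Lemma 2.** *For sufficiently small $\kappa$, the stage is an $(L_n,0.8\varepsilon)$-strategy, and*
$$\log(L_n/L)\le C_\kappa\big(\sqrt\lambda/\varepsilon+\lambda\log\lambda\big).$$

To prove it, let $f=r\mathbf 1_I$, where $r$ is already centered. For an interval $J\subset I$, define
$$\mathcal E_i(J)=\big\langle(\mathrm{Osc}_if)^2+\alpha f^2\big\rangle_J.$$
Theorem 2, Lemma 1 and $n\alpha\le2$ give
$$\sum_{i<n}\mathcal E_i(I)\le C.\tag{3}$$
For an absolute constant $C_*$ chosen below, put
$$e_0(J)=0,\qquad e_{i+1}(J)=(1+2\alpha)e_i(J)+C_*\kappa\varepsilon\,\mathcal E_i(J).$$
Each $e_i(J)$ is the average over $J$ of a fixed nonnegative function.

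Suppose a routine starts on $J$ from a given complete history, including the state of the environment. Write $R=\mathbb E\langle r-x\rangle_J$ and $P=\mathbb P(Z_\tau=1)$, conditionally on that history. We prove that the level-$i$ routine always satisfies
$$P\ge e^{-\lambda},\qquad R\le\varepsilon_i+B\log P+e_i(J).\tag{4}$$

The first round is marked with probability at least $\kappa$, so $P\ge\kappa q=e^{-\lambda}$ at every level. At level $0$, the second inequality follows from $R\le\varepsilon$ and $B\lambda=\kappa\varepsilon$.

Now assume (4) at level $i$, and consider the level-$(i+1)$ routine on $J$. **Part I** controls the baseline, **Part II** bounds $R$, and **Part III** bounds $P$.

**Part I: the baseline.** Let $R_m,P_m$ be the two quantities for a level-$i$ routine started from the history preceding unit $m$. Conditioning also on the schedule and marking coins of the outer routine does not change them, since the environment does not see those coins.

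Write $\eta_m$ for the value of $e_i$ on unit $m$, and define the slack
$$g_m=\varepsilon_i+\eta_m-R_m,\qquad \Gamma=\frac1N\sum_m\mathbb E[F_mg_m].$$
The induction hypothesis gives
$$g_m\ge0,\qquad P_m\ge e^{-g_m/B}.\tag{5}$$

On a free unit, put $\zeta_m=\bar x_m-\bar r_m+R_m$, so that
$$\bar x_m+\varepsilon_i=\bar r_m+g_m-\eta_m+\zeta_m.$$
On other units, put $\zeta_m=0$. For an open admissible $s$, define
$$H_s(u)=\sum_{v\le u}w_v(\bar r_{s+v}-\bar r_{s-v}),$$
$$\Xi_s(u)=\sum_{v\le u}w_v\Big(\frac{F_{s-v}}{\phi_{s,v}}-1\Big)\bar r_{s-v},\qquad \Xi'_s(u)=\sum_{v\le u}\frac{w_v\zeta_{s-v}}{\phi_{s,v}},$$
$$W_s=\max_{u\le M}|H_s(u)|+\max_{u\le M}|\Xi_s(u)|+\max_{u\le M}|\Xi'_s(u)|.$$
Also put $G_s=2\sum_{v\le M}w_vF_{s-v}g_{s-v}$ and $\hat\eta_s=2\sum_{v\le M}w_v\eta_{s-v}$. Expanding $b_{s,v}$ shows that, for $0\le u\le M$,
$$-W_s-\hat\eta_s\ \le\ \sum_{v\le u}w_v(b_{s,v}-\bar r_{s+v})\ \le\ W_s+G_s.\tag{6}$$

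Given $r$, the variables $O_s,W_s,G_s$ depend only on windows starting before $s$ and on play before $s$. They are therefore independent of $\ell_s$. From now on, sums over $s$ run over admissible units. The following estimate is proved in Appendix A.

**Lemma 3.** $\ \frac1N\sum_s\mathbb E[O_sW_s^2]\le C(\alpha+\mathcal E_i(J))$.

Together with (1), it gives
$$\omega:=\frac1{NK^2}\sum_s\mathbb E[O_sW_s^2]\le C\big(\kappa+\lambda\mathcal E_i(J)\big).\tag{7}$$

**Part II: passing probes reduce the regret.** Define the pass rate
$$\pi=\frac1N\sum_s\mathbb P(O_s=1\text{ and the probe at }s\text{ passes}\mid\ell_s=M).$$
Let $\sigma_s$ be the number of units played by the probe after its launch unit. When $s$ is open, play through unit $s+v$ is the same for every value $\ell_s\ge v$. Hence the expected sum of $\bar r-\bar x-\varepsilon_i$ over these units, taken as zero if there is no launch, equals
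$$a\,\mathbb E\Big[O_s\sum_{v\le\sigma_s}w_v(\bar r_{s+v}-\bar x_{s+v}-\varepsilon_i)\ \Big|\ \ell_s=M\Big].\tag{8}$$

We always have $D_s(\sigma_s-1)\le K$. By (6) and $|\bar r-\bar x|\le1$, the inner sum in (8) is at most
$$K+w_1+W_s+\hat\eta_s-\varepsilon_i\rho\,\mathbf 1\{\text{pass}\}.$$

The other units are bounded directly:

- A free unit has conditional expected regret $\varepsilon_i+\eta_m-g_m$.
- Any other unit running the level-$i$ routine in full has conditional expected regret at most $\varepsilon_i+\eta_m$.
- A launch unit has regret at most $1$, and a given unit is a launch with probability at most $aw_1$.

We have $\frac aN\sum_s\hat\eta_s\le2\alpha e_i(J)$ and $W_s\le K+W_s^2/K$. Summing over the units and using (1), we obtain
$$R\le\varepsilon_i+(1+2\alpha)e_i(J)-\Gamma-\frac B2\pi+\sqrt\kappa B(4+\omega).\tag{9}$$

**Part III: failing probes improve the mark.** We claim that
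$$-\Gamma\le B\log P-0.4B(1-\pi)+CB(\sqrt\kappa+\omega).\tag{10}$$
If $\Gamma>2B\lambda$, this follows from $\log P\ge-\lambda$ and $\lambda\ge1$. Assume therefore that $\Gamma\le2B\lambda=2\kappa\varepsilon$.

Let $\chi_s$ indicate that $s$ is admissible and open and that $W_s+G_s\le K$. By (6), when $\chi_s=1$ and $\ell_s=M$, a probe on the reference passes. Since $\frac1N\sum_s\mathbb E[O_sG_s]\le2\rho\Gamma$, Markov's inequality gives
$$\frac1N\sum_s\mathbb E[O_s(1-\chi_s)]\le4\omega+\frac{4\rho\Gamma}K\le4\omega+8\sqrt\kappa.\tag{11}$$

Given $\ell_s=M$, the expected number of units $t$ with $s(t)=s$ is $\gamma_s/\beta$, where
$$\gamma_s=1-(1-\beta)^{N-s-M}.$$
This number depends only on windows starting after $s$. It is thus independent of the history up to the end of a probe launched at $s$. Set $\gamma_m=0$ for inadmissible $m$. Then
$$\frac1N\sum_m(1-\gamma_m)\le\frac{2M+1/\beta}N\le2\kappa.\tag{12}$$

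Let $A_t$ indicate that a probe was launched at $s(t)$ and passed. The same independence gives $\frac1N\sum_t\mathbb EA_t\le\pi$.

Write $\bar{\mathbb E}$ for expectation with an additional uniform unit $m$. Apart from the factor $1-\kappa$, marks in free units contribute $\bar{\mathbb E}[F_m(1-A_m/2)P_m]$ to $P$. Marks at the ends of probes contribute at least $\frac12\bar{\mathbb E}[\gamma_m\chi_mP_m]$. Here we use that a launch agrees with a full run of the level-$i$ routine until its mark. By (5),
$$P\ge(1-\kappa)\,\bar{\mathbb E}\big[F_mY_me^{-g_m/B}\big],\qquad Y_m=1-\frac{A_m}2+\frac{\gamma_m\chi_m}2\in\Big[\frac12,\frac32\Big].$$

Apply Jensen's inequality conditionally on $F_m=1$. With $\bar F=\bar{\mathbb E}F_m\ge1-4\alpha$, we get
$$\log P\ge\log\big((1-\kappa)\bar F\big)+\frac{\bar{\mathbb E}[F_m\log Y_m]-\Gamma/B}{\bar F}\ge\bar{\mathbb E}[F_m\log Y_m]-\frac\Gamma B-C\kappa.$$
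The last step uses $|\log Y_m|\le1$, $\Gamma/B\le2\lambda$ and $\alpha\lambda=\kappa$.

The logarithm is $2$-Lipschitz on $[1/2,\infty)$, and $\log(3/2)>0.4$. Hence
$$\log Y_m\ge0.4(1-A_m)-(1-\gamma_m\chi_m).$$
Using $F_m\le O_m$, (11) and (12), we find
$$\bar{\mathbb E}[F_m\log Y_m]\ge0.4(1-\pi)-C(\sqrt\kappa+\omega).$$
This proves (10).

**Proof of Lemma 2.** Substitute (10) and (7) into (9). Since $0.4(1-\pi)+\pi/2\ge0.4$,
$$R\le\varepsilon_i-(0.4-C\sqrt\kappa)B+B\log P+(1+2\alpha)e_i(J)+C\kappa\varepsilon\,\mathcal E_i(J).$$
The constants here depend on neither $\kappa$ nor $C_*$. Take $C_*$ at least as large as the last constant, and take $\kappa$ small enough that $C\sqrt\kappa\le0.15$. This gives (4) at level $i+1$.

At level $n$, use $P\le1$, $nB\ge\varepsilon$, $(1+2\alpha)^n\le e^4$ and (3):
$$R\le(1+\kappa)\varepsilon-\frac\varepsilon4+C\kappa\varepsilon\le0.8\varepsilon$$
for sufficiently small $\kappa$.

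For the length, note that $M+n+1\le(n+1)e^\rho$ and $\rho\le2+1/(\varepsilon\sqrt{\kappa\lambda})$. Thus $\log N\le C_\kappa(\rho+\log\lambda)$. Multiplying by $n\le2\lambda/\kappa$ proves the lemma. ∎

**Proof of Theorem 4.** Fix $\kappa$ as in Lemma 2, so that $\lambda=\Theta(\log(1/q))$. Let $\varepsilon_*=C_0\sqrt\lambda/\log T$ for a large constant $C_0$. We may assume $\varepsilon_*<1$, since the regret never exceeds $T$.

Start with the $(1,1)$-strategy, and apply Lemma 2 until the rate is at most $\varepsilon_*$. The terms $\sqrt\lambda/\varepsilon$ form a geometric series, so the final length $L_*$ satisfies
$$\log L_*\le\frac{C\sqrt\lambda}{\varepsilon_*}+C\lambda\log\lambda\,\log\frac2{\varepsilon_*}\le\frac{C\log T}{C_0}+C\lambda(\log\log T)^2.$$
This is at most $\frac12\log T$ when $C_0$ is large and the constant $c$ in the theorem is small.

Play arbitrarily for $L_*$ rounds, and then repeat the strategy. The initial rounds and the last incomplete block cost at most $2\sqrt T$. The regret is therefore at most $\varepsilon_*T+2\sqrt T$. ∎

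### 5.2 Stateful Policies

A *stateful policy* has an initial state, a map from states to actions, and a map from state–reward pairs to states. An oblivious adversary assigns a reward in $[0,1]$ to each action in each round. The player knows $k$ policies with at most $S$ states each, and observes only the rewards of its own actions.

**Corollary 1.** *If $T\ge16$, $kS\ge2$ and $\log(kS)\le c\log T/(\log\log T)^2$, the player can achieve expected regret $O\big(T\sqrt{\log(kS)}/\log T\big)$ against the best policy.*

*Proof.* Let $r$ be the reward sequence of the best policy. To restart, guess a policy and its current state uniformly. To stay, continue simulating that guess. The guess is correct with probability at least $1/(kS)$, and a correct guess remains correct. Apply Theorem 4. ∎

## 6. Match the Rate via Tilting

**Theorem 5.** *For $T\ge2$ and $p\le1/2$, there is a randomized hidden bandit adversary with rewards in $\{0,1\}$ such that every player has expected total reward exactly $T/2$, while*
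$$\mathbb E\sum_tr_t\ge\frac T2+cT\min\Big\{1,\frac{\sqrt{\log(1/p)}}{\log T}\Big\}.$$

Theorems 4 and 5 together prove Theorem 3. The reference will be drawn from a tilted Gaussian law, and the decoy will remove the tilt one coordinate at a time.

**Part I: a chain of densities.** Let $m=\lceil\log_2T\rceil+1$. Attach an independent standard normal variable $X_Q$ to every dyadic interval $Q\subset\{1,\dots,2^{m-1}\}$. Put
$$\xi_t=m^{-1/2}\sum_{Q\ni t}X_Q,$$
and let $\mu$ be the law of $\xi=(\xi_1,\dots,\xi_T)$. Each $\xi_t$ is standard normal.

For $1\le t\le T+1$, split $\{t,\dots,2^{m-1}\}$ into at most $m$ disjoint dyadic intervals. Sum their variables and divide by $\sqrt m$. Add independent centered Gaussian noise to bring the variance up to $1$, and call the result $U_t$. Then
$$\mathrm{Cov}(U_t,\xi_u)=\frac{\mathbf 1\{u\ge t\}}m.\tag{13}$$

Let $z_p\ge0$ be the upper $p$-quantile of the standard normal law. Define
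$$\psi(z)=\frac{p+(1-p)\mathbf 1\{z>z_p\}}{p(2-p)},\qquad h_t(\xi)=\mathbb E[\psi(U_t)\mid\xi].$$
Each $h_t$ is a probability density with respect to $\mu$. These densities have three properties.

1. For all $s,t$, we have $ph_s\le h_t$, because $p\max\psi=\min\psi$.
2. The measures $h_t\mu$ and $h_{t+1}\mu$ have the same marginal on the coordinates other than $t$. Indeed, by (13), the Gaussian vectors $(U_t,(\xi_u)_{u\ne t})$ and $(U_{t+1},(\xi_u)_{u\ne t})$ have the same law.
3. We have $h_{T+1}=1$, because $U_{T+1}$ is independent of $\xi$.

**Part II: the adversary.** Draw $\xi^{(1)}\sim h_1\mu$, and fix $r_t=\mathbf 1\{\xi_t^{(1)}>0\}$. The adversary maintains a vector $\xi^{(t)}$ and a function $\nu_t$ determined by the actions so far:
$$\nu_1=\frac p{1+p}h_1,\qquad \nu_{t+1}=\begin{cases}\nu_t&\text{after a stay},\\ p(h_{t+1}-\nu_t)&\text{after a switch}.\end{cases}$$
Property 1 and induction give $0\le\nu_t\le h_u$ for all $t,u$.

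If $Z_t=1$, set $\xi^{(t+1)}=\xi^{(t)}$. If $Z_t=0$, resample coordinate $t$ from its conditional law under $(h_{t+1}-\nu_t)\mu$, given the other coordinates. In both cases, pay
$$x_t=\mathbf 1\{\xi_t^{(t+1)}>0\}.$$
Coordinate $t$ can change only in round $t$. Hence $x_t=r_t$ whenever $Z_t=1$, and the adversary is legal.

Fix an action sequence. We claim that $\xi^{(t)}$ has law $h_t\mu$, and that its law restricted to $\{Z_t=1\}$ is $\nu_t\mu$. This holds for $t=1$.

In round $t$, the part on $\{Z_t=1\}$ is unchanged. The other part has law $(h_t-\nu_t)\mu$. By property 2, resampling turns it into $(h_{t+1}-\nu_t)\mu$. The two parts sum to $h_{t+1}\mu$, and the recursion for $\nu$ is exactly the transition rule for $Z$. This proves the claim. By property 3, $\xi^{(T+1)}\sim\mu$.

Now consider an adaptive player, and fix its coins. Partition $\mathbb R^T$ according to the action sequence the player chooses when shown the signs of a vector one at a time. The adversary never uses future actions. With the same environmental randomness, the adaptive run therefore takes a given action sequence exactly when the run with those fixed actions ends in the corresponding cell. Summing over the cells shows that $\xi^{(T+1)}\sim\mu$ again. Thus $\mathbb Ex_t=1/2$ for every player and every $t$.

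**Part III: the reference reward.** Let $\Phi$ be the standard normal distribution function. By (13),
$$\mathbb P(\xi_t>0\mid U_1)=\Phi\big(U_1/\sqrt{m^2-1}\big).$$
Consequently,
$$\mathbb Er_t-\frac12=\frac{1-p}{2-p}\,\mathbb E\Big[\Phi\Big(\frac{U_1}{\sqrt{m^2-1}}\Big)-\frac12\ \Big|\ U_1>z_p\Big]\ge\frac16\Big(\Phi\Big(\frac{z_{p/2}}m\Big)-\frac12\Big).$$
Since $z_{p/2}\ge c\sqrt{\log(1/p)}$ and $m\le C\log T$, Theorem 5 follows. ∎

## 7. Discussion on Future Directions

### 7.1 Oblivious Decoys

The adversary of Theorem 5 uses the adaptivity that the hidden bandit problem permits. It does not give a lower bound for oblivious decoys or for a fixed number of stateful policies. In those settings, our results narrow the power of $\log T$ from the range $[1/4,3/2]$ to $[1,3/2]$, and its exact value remains open.

### 7.2 Very Small Success Probabilities

Each stage pays an overhead of $\lambda\log\lambda$ in the logarithm of its length. This is the source of the restriction on $p$ in Theorem 3. We do not determine the regret when $p$ is a fixed negative power of $T$.

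## 8. Conclusion

The minimax regret of the hidden bandit problem has order $T/\log T$ for fixed $p\le1/2$. In the range of Theorem 3, its dependence on $p$ is $\sqrt{\log(1/p)}$. Bounded mean oscillation of the reference suffices for the upper bound, while the lower bound already holds for binary rewards.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Campbell, J., Jones, R., Reinhold, K., and Wierdl, M. (2000). Oscillation and variation for the Hilbert transform. *Duke Math. J.* 105.
- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14.
- Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5.
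- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Feige, U., Koren, T., and Tennenholtz, M. (2017). Chasing ghosts: competing with stateful policies. *SIAM J. Comput.* 46. Preliminary version in *FOCS* 2014.
- Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.
- John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34.
- Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *COLT*.
- Wang, T. and Rudin, C. (2020). Bandits for BMO functions. *ICML*. arXiv:2007.08703.

## Appendix A. Proof of Lemma 3

We bound the three terms of $W_s$ separately. Throughout, we use $\sum_vw_v^2\le1/n\le\alpha$.

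### A.1 The Reference Term

Rescale time so that units have length $1$. For a point $y$ in unit $s$, put
$$\widetilde H(y,u)=\int_1^u\frac{f(y+z)-f(y-z)}{z+n}\,dz.$$
The function $z/(z+n)$ is increasing with values in $[0,1]$, and $u\le M\le N$. The second mean value theorem therefore gives $|\widetilde H(y,u)|\le\mathrm{Osc}_if(y)$.

Both $H_s(u)$ and $\widetilde H(y,u)$ integrate $f$ against a kernel. On the units $s\pm v$, these kernels differ by at most $2w_v^2$ if $2\le v<u$, and by at most $3w_v$ if $v\in\{1,u\}$. Elsewhere both vanish almost everywhere.

Let $d_m$ be the average of $|f|$ over unit $m$. By Cauchy–Schwarz,
$$\max_{u\le M}|H_s(u)|^2\le2(\mathrm{Osc}_if(y))^2+C\sum_{v\le M}w_v^2(d_{s+v}^2+d_{s-v}^2).$$
Averaging over $y$ and summing over $s$ gives
$$\frac1N\sum_s\max_{u\le M}|H_s(u)|^2\le C\mathcal E_i(J).\tag{14}$$

### A.2 The Reward Noise

Conditionally on the schedule, the $\zeta_m$ are martingale differences bounded by $2$. Their coefficients in $\Xi'_s$ are deterministic and at most $2w_v$. Each $\Xi'_s(u)$ is a difference of two partial sums of the resulting martingale, taken in chronological order. Doob's inequality gives
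$$\mathbb E\Big[O_s\max_{u\le M}|\Xi'_s(u)|^2\Big]\le C\sum_vw_v^2\le C\alpha.\tag{15}$$

### A.3 The Missing Units

Fix $s$ and condition on $O_s=1$. The windows ending before $s$ remain independent, with their original probabilities, and they determine $F_m$ for $m<s$. List them as $Q_1,Q_2,\dots$ in order of decreasing right endpoint. Let $\iota_j$ indicate that $Q_j$ is selected, and let $\theta(Q_j)$ be its selection probability.

Put $y_m=w_{s-m}\bar r_m$ for $s-M\le m<s$, and $y_m=0$ otherwise. Define
$$\Pi_m(k)=\prod_{j\le k:\ m\in Q_j}\frac{1-\iota_j}{1-\theta(Q_j)},\qquad \Sigma_k=\sum_my_m(\Pi_m(k)-1).$$
By (2), $\Pi_m$ is a martingale with values in $[0,2]$. For $s-M\le m<s$, its final value is $F_m/\phi_{s,s-m}$. Set
$$\delta_j=\sum_{m\in Q_j}|y_m|,\qquad V_s=\sum_j\theta(Q_j)\delta_j^2,\qquad \delta^*=\max_j\iota_j\delta_j,$$
with $\delta^*=0$ if the list is empty. The $j$-th increment of $\Sigma$ has variance at most $8\theta(Q_j)\delta_j^2$. Hence, using Doob's inequality for the first bound,
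$$\mathbb E\max_k\Sigma_k^2\le32V_s,\qquad \mathbb E(\delta^*)^2\le V_s.$$

Given $u$, let $k(u)$ be the number of listed windows whose right endpoint is at least $s-u$. For $m\ge s-u$, the value $\Pi_m(k(u))$ is already final. Thus
$$\Xi_s(u)=\Sigma_{k(u)}-\sum_{m<s-u}y_m\big(\Pi_m(k(u))-1\big).$$

Let $\mathcal C_m$ be the event that a selected window among the first $k(u)$ contains $m$. Since $\mathbb P(\mathcal C_m)\le1/2$,
$$|\Pi_m(k(u))-1|\le\mathbf 1_{\mathcal C_m}+2\mathbb P(\mathcal C_m).$$
Among these selected windows, the one with the smallest left endpoint contains every covered $m<s-u$. Therefore $\sum_{m<s-u}|y_m|\mathbf 1_{\mathcal C_m}\le\delta^*$, and
$$\max_u|\Xi_s(u)|\le\max_k|\Sigma_k|+\delta^*+2\mathbb E\delta^*.$$
It follows that $\mathbb E[O_s\max_u|\Xi_s(u)|^2]\le CV_s$.

Finally, Hilbert's inequality says that the matrix $(1/(j+k-1))_{j,k\ge1}$ is bounded on $\ell^2$. Together with (2), it gives
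$$\sum_sV_s\le\sum_Q\theta(Q)\sum_{s>\max Q}\Big(\sum_{m\in Q}\frac{|\bar r_m|}{s-m}\Big)^2\le C\sum_Q\theta(Q)\sum_{m\in Q}\bar r_m^2\le C\alpha N\langle f^2\rangle_J.$$
Combining this with (14) and (15) proves Lemma 3. ∎
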